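\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\df}[1]{\textit{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The law of demand at most prices]{Combinatorial demand when the law of demand holds at most prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the demand for bundles of $n$ items, $n$ even, obeys the law of demand on all but a fraction $\delta\leq 1/9$ of a cube of prices. We construct an example in which every valuation needs about $\sqrt{n\delta/2}$ prices altered, on average, to explain a choice made on the remaining set. We prove that the example is the worst possible, up to an additive $O(\delta)$. As $\delta\to0$, the law of demand therefore guarantees a valuation that explains almost all choices if and only if $n\delta\to0$.
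\end{abstract}

\maketitle

\section{Introduction}

We determine how much of the characterization of combinatorial demand survives when the law of demand is known to hold only at most prices. A consumer chooses bundles out of $n$ indivisible items. \citet{ce} show that if her demand is upper hemicontinuous and obeys the law of demand at every pair of price vectors, then she maximizes a quasilinear utility. In applied work an axiom often holds only after some observations have been discarded, as in \citet{hm}. So let prices be uniformly distributed on a cube, and suppose that the law of demand holds once a fraction $\delta$ of the price vectors is discarded. Does some valuation explain most of the choices that remain?

With many items it need not. We construct a demand function for which, when $\delta$ is small and fixed, no valuation explains more than a fraction $e^{-c\sqrt{n}}$ of those choices, where $c>0$ depends on $\delta$. A finer measure of the failure is the number of item prices that must be altered to make a choice optimal. In the example its average is about $\sqrt{n\delta/2}$ or more, whatever the valuation (Theorem~\ref{thm:example}).

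We also show that no demand function does appreciably worse (Theorem~\ref{thm:bound}). For even $n$ and $\delta\leq1/9$, the worst case average lies between
\[
\sqrt{nL/2}-L \quad\text{and}\quad \sqrt{nL/2},\qquad\text{where } L=-\log(1-\delta).
\]
Thus the characterization tolerates an exceptional set of size $o(1/n)$, and no more, even though there are $2^n$ bundles. This degree of tolerance does not follow from convexity of the set of prices. In a second example, prices are uniform on a convex set but correlated, and discarding a fraction $n^{-3}$ of them already leaves room for a demand that is almost nowhere explained (Theorem~\ref{thm:correlated}).

Earlier work asks when the law of demand implies exact rationalizability, which \citet{rochet} characterizes by cyclic monotonicity. \citet{saks} prove the implication for finitely many outcomes on a convex domain. \citet{ashlagi} extend it to domains with convex closure, which covers our case $\delta=0$, and \citet{kl} treat certain nonconvex domains. It is known that a hole in the domain can destroy the implication (see \citet{ashlagi}), and our two-item building block is an example of that familiar kind. We know of no earlier result that relates the measure of the hole to the measure of the unexplained choices. \citet{ar} study approximate quasilinear demand with errors measured in utility. \citet{mp} measure the distance to incentive compatibility by a fraction of inputs, as we do, but for agents with one parameter, where monotonicity and cyclic monotonicity coincide.

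The proof of Theorem~\ref{thm:bound} uses neither cyclic monotonicity nor the Saks--Yu theorem. We take the valuation whose demand regions have prescribed volumes, following \citet{aha}. The main observation is that the Minkowski averages of its regions with those of the consumer are pairwise disjoint, so the Brunn--Minkowski inequality is nearly tight for them. We turn this into an estimate with the map of \citet{knothe}. \citet{ek} use that map in a related way for bodies with coordinate symmetries, and \citet{hks} connect it with coordinatewise minima. Bounding a Hamming distance one coordinate at a time, with Pinsker's inequality, is an idea of \citet{marton}. The exponential estimate in Theorem~\ref{thm:example} uses the rank bound of \citet{haemers}, in the form developed for directed graphs by \citet{calderbank} and \citet{alon}.

\section{Results}

\subsection{Notation}
Let $X=\{1,\ldots,n\}$. Bundles $A\subseteq X$ are treated as $0$--$1$ vectors, so $\ip{p,A}$ is the cost of $A$ at prices $p$. A \df{demand function} $D$ assigns a nonempty set of bundles to each $p\in\R^X_{++}$, and equals $\{\varnothing\}$ when all prices are high enough. A \df{valuation} is any $v:2^X\to\R$. Its demand $D_v(p)$ is the set of maximizers of $v(A)-\ip{p,A}$.

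We say that $D$ is \df{upper hemicontinuous} if each set $\{p:A\in D(p)\}$ is closed in $\R^X_{++}$. It obeys the \df{law of demand on} a set $G$ if
\[
\ip{p-q,A-B}\leq0\qquad\text{whenever } p,q\in G,\ A\in D(p),\ B\in D(q).
\]

Given $D$, the \df{error} $e_v(p)$ of a valuation $v$ at $p$ is the least number of coordinates in which $p$ differs from some $q\in\R^X_{++}$ with $D_v(q)=D(p)$. It is infinite if there is no such $q$. One may think of $e_v(p)$ as the number of prices that a consumer with valuation $v$ must have misread. We say that $v$ \df{fits} at $p$ if $e_v(p)=0$, that is, if $D_v(p)=D(p)$.

Probabilities and expectations refer to a random price vector, and sets $G$ are measurable. Logarithms are natural, $t_+=\max\{t,0\}$, and throughout $L=-\log(1-\delta)$.

\subsection{Independent prices}

\begin{theorem}\label{thm:example}
Let $n\geq2$, $k=\lfloor n/2\rfloor$ and $0<\delta\leq1/9$, and let prices be uniform on $(0,1)^X$. There is an upper hemicontinuous demand function that obeys the law of demand on a set $G$ of probability $1-\delta$, and for which every valuation $v$ satisfies
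\begin{enumerate}
\item[(a)] $\E[e_v\mid G]\geq\sqrt{kL}-L$;
\item[(b)] $\Prob(e_v=0\mid G)\leq 1-\sqrt{kL}+3kL$;
\item[(c)] $\Prob(e_v=0\mid G)\leq\exp\big(-\tfrac12(\sqrt{kL}-L)\big)$.
\end{enumerate}
\end{theorem}

The matching bound needs no continuity assumption. A \df{box} is a product of nonempty bounded open intervals.

\begin{theorem}\label{thm:bound}
Let $0\leq\delta\leq1/3$, and let prices be uniform on a box in $\R^X_{++}$. If a demand function obeys the law of demand on a set $G$ of probability $1-\delta$, then some valuation $v$ satisfies
\begin{enumerate}
\item[(a)] $\E[e_v\mid G]\leq\sqrt{nL/2}$;
\item[(b)] $\Prob(e_v=0\mid G)\geq\exp\big(-\sqrt{nL/2}\big)-\delta$.
\end{enumerate}
\end{theorem}

For prices uniform on $(0,1)^X$, let $\rho(n,\delta)$ be the infimum of $\sup_v\Prob(e_v=0\mid G)$ over all $D$ and $G$ as in Theorem~\ref{thm:bound}. This is the fraction of the retained choices that one is sure to be able to explain.

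\begin{corollary}\label{cor:threshold}
Let $n\geq2$ and $0<\delta\leq1/9$.
\begin{enumerate}
\item[(a)] Along any sequence of pairs $(n,\delta)$ with $\delta\to0$, we have $\rho\to1$ iff $n\delta\to0$, and $\rho\to0$ iff $n\delta\to\infty$.
\item[(b)] If $n$ is even and $n\delta\to0$, then $1-\rho=(1+o(1))\sqrt{n\delta/2}$.
\item[(c)] For fixed $\delta$ there are $c,C>0$ with $e^{-C\sqrt n\log n}\leq\rho\leq e^{-c\sqrt n}$.
\end{enumerate}
\end{corollary}

We do not know whether the logarithm in (c) is needed. Remark~\ref{rmk:densities} extends Theorem~\ref{thm:bound}(b) to some nonuniform distributions.

\subsection{Correlated prices}

The exact result of Saks and Yu holds on every convex set of prices. The rate in Theorem~\ref{thm:bound} does not.

\begin{theorem}\label{thm:correlated}
There is $c>0$ with the following property. For every even $n\geq 2$ and $0<\delta\leq1/2$, there are a two-dimensional square in $\R^X_{++}$ and a demand function such that, for prices uniform on the square, the law of demand holds on a set $G$ of probability at least $1-\delta$, while every valuation $v$ satisfies
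\[
\Prob(e_v=0\mid G)\leq3\exp\Big(-\frac{c\,n\,\delta^{1/4}}{\log(1/\delta)}\Big).
\]
\end{theorem}

For $\delta=n^{-3}$ this bound tends to zero. On a box, the same $\delta$ guarantees a fit that tends to one.

\section{Proof of Theorem~\ref{thm:example}}

Define $s>0$ by $(1-s^2)^k=1-\delta$. Then $s^2\leq\delta$, so $s\leq1/3$. Put
\[
a=\frac{1+s}2,\qquad b=\frac{1-s}2,\qquad \eta=\frac{ks}{1+s}.
\]
Since $s^2=1-e^{-L/k}$ lies between $L/(k+L)$ and $L/k$,
\begin{equation}\label{eq:eta}
\sqrt{kL}\geq\eta\geq\frac{k}{1+\sqrt{1+k/L}}=L\big(\sqrt{1+k/L}-1\big)\geq\sqrt{kL}-L.
\end{equation}

We begin with two items. Arrange four rectangles $R_j$, $j\in\Z_4$, as a pinwheel around the square $[b,a]^2$, and let $A_j$ be demanded on $R_j$:
\[
\begin{array}{c|c|c|c}
j&A_j&R_j&p^j(x,y)\\ \hline
0&\{1,2\}&(0,a)\times(0,b)&(a-x,\ y)\\
1&\{2\}&(a,1)\times(0,a)&(1-y,\ a-x)\\
2&\varnothing&(b,1)\times(a,1)&(b+x,\ 1-y)\\
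3&\{1\}&(0,b)\times(b,1)&(y,\ b+x)
\end{array}
\]
The last column parametrizes $R_j$ by $(x,y)\in(0,a)\times(0,b)$. The rectangles have total area $4ab=1-s^2$. In each of the four cases,
\begin{equation}\label{eq:step}
\ip{p^j(x,y)-(\tfrac12,\tfrac12),\ A_j-A_{j+1}}=\tfrac s2-x.
\end{equation}

\begin{lemma}\label{lem:pinwheel}
These choices obey the law of demand on $\bigcup_jR_j$, and they extend to an upper hemicontinuous demand function.
\end{lemma}

\begin{proof}
There are six pairs of bundles. The price $p_1$ is lower on $R_0$ than on $R_1$, and lower on $R_3$ than on $R_2$. The price $p_2$ is lower on $R_1$ than on $R_2$, and lower on $R_0$ than on $R_3$. The sum $p_1+p_2$ is below $1$ on $R_0$ and above $1$ on $R_2$. The difference $p_1-p_2$ is negative on $R_3$ and positive on $R_1$. This gives the law of demand.

For the extension, let $A_0,A_1,A_2,A_3$ be demanded, respectively, on
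\begin{gather*}
\{p_1\leq a,\ p_2\leq b\},\qquad\{p_1\geq a,\ p_2\leq a\},\\
\{p_1\geq b,\ p_2\geq a\}\cup[b,a]^2,\qquad\{p_1\leq b,\ p_2\geq b\}.
\end{gather*}
These closed sets cover $\R^2_{++}$. Each $R_j$ meets only its own set, and only $\varnothing$ is demanded when $p\geq(1,1)$.
\end{proof}

Now split $X$ into $k$ pairs. If an item is left over, it is never demanded and its price plays no role. Let $D$ choose within each pair according to Lemma~\ref{lem:pinwheel}. Let $G$ be the set of $p\in(0,1)^X$ at which the prices of every pair lie in $\bigcup_jR_j$. Then $D$ is an upper hemicontinuous demand function and $\Prob(G)=1-\delta$. Summing over the pairs gives the law of demand on $G$.

For $p\in G$, write the prices of pair $i$ as $p^{z_i}(x_i,y_i)$, and write $A(z)$ for the demanded bundle. Conditional on $G$, the vector $z$ is uniform on $\Z_4^k$, and the $x_i$ are uniform on $(0,a)$, independently of each other and of $z$.

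Fix a valuation $v$, and let $u(z)=v(A(z))-|A(z)|/2$. For $S\subseteq\{1,\ldots,k\}$, equation \eqref{eq:step} shows that the utility of $A(z)$ at $p$, minus that of $A(z+1_S)$, is
\begin{equation}\label{eq:gain}
u(z)-u(z+1_S)-\sum_{i\in S}\big(\tfrac s2-x_i\big).
\end{equation}

\begin{lemma}\label{lem:mean}
$\E[e_v\mid G]\geq\eta$ and $\Prob(e_v=0\mid G)\leq1-\eta+2\eta^2$.
\end{lemma}

\begin{proof}
Let $g_i(z)=s/2-u(z)+u(z+1_{\{i\}})$. If $x_i<g_i(z)$, then \eqref{eq:gain} shows that $A(z+1_{\{i\}})$ is strictly better than $A(z)$. The two bundles differ in a single item, which belongs to pair $i$. So $A(z)$ cannot become optimal unless the price of that item is altered. Hence $e_v(p)$ is at least the number of $i$ with $x_i<g_i(z)$.

On each line $\{z+j1_{\{i\}}:j\in\Z_4\}$ the values of $g_i$ sum to $2s$. Scaling down their positive parts, we obtain functions $h_i$ with $0\leq h_i\leq(g_i)_+$ that sum to exactly $2s$ on each such line. In particular $h_i\leq2s\leq a$. Given $z$, the events $x_i<h_i(z)$ are independent, have probabilities $h_i(z)/a$, and imply $x_i<g_i(z)$.

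The variable $Y=\sum_ih_i(z)/a$ takes values in $[0,4\eta]$ and has mean $\eta$. Therefore $\E[e_v\mid G]\geq\eta$, and
\[
\Prob(e_v=0\mid G)\leq\E e^{-Y}\leq1-\E Y+\tfrac12\E Y^2\leq1-\eta+2\eta^2.\qedhere
\]
\end{proof}

Deviations in one pair at a time do not show that the fit tends to zero, because $v$ can make $Y$ vanish for a constant fraction of the $z$. We need deviations in many pairs at once.

\begin{lemma}\label{lem:rank}
$\Prob(e_v=0\mid G)\leq e^{-\eta/2}$.
\end{lemma}

\begin{proof}
Fix $0<\sigma<s$. Partition $\bigcup_jR_j$ into the quadruples
\[
\{p^0(x,y),\ p^1(\sigma-x,y),\ p^2(x,y),\ p^3(\sigma-x,y)\},\qquad 0<x<\sigma,\quad 0<y<b,
\]
and singletons. Taking products over the pairs partitions $G$ into classes. A class with $h$ quadruples among its factors has $4^h$ points. The maps $p^j$ and $x\mapsto\sigma-x$ preserve measure, so a random $p\in G$ is uniform within its class. The number $h$ is binomial with parameters $k$ and $\sigma/a$.

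We claim that $v$ fits at no more than $3^h$ points of a class. Index the points by $z\in\Z_4^h$, suppressing the coordinates that are constant on the class. The four values of $s/2-x_i$ on the $i$th quadruple sum to $2(s-\sigma)$. So there is $\varphi_i:\Z_4\to\R$ such that, throughout the class,
\[
\tfrac s2-x_i=\varphi_i(z_i)-\varphi_i(z_i+1)+\tfrac{s-\sigma}2.
\]
Let $F(z)=u(z)-\sum_i\varphi_i(z_i)$. If $v$ fits at $z$, then \eqref{eq:gain} is nonnegative, and so
\begin{equation}\label{eq:acyclic}
F(z)>F(z+1_S)\qquad\text{for all nonempty }S\subseteq\{1,\ldots,h\}.
\end{equation}

Let $M$ be the matrix with entries $M(z,z+1_S)=(-1)^{|S|}$ for all $z$ and $S$, and zeros elsewhere. It is the $h$th tensor power of $I-C$, where $C$ is the cyclic shift on $\Z_4$. Hence it has rank $3^h$. Restrict its rows and columns to the points where $v$ fits, ordered by the value of $F$. By \eqref{eq:acyclic} the resulting matrix is triangular with ones on the diagonal. Its size is therefore at most $3^h$, as claimed.

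It follows that
\[
\Prob(e_v=0\mid G)\leq\E(3/4)^h=\Big(1-\frac\sigma{4a}\Big)^k\leq e^{-k\sigma/(4a)}.
\]
Let $\sigma\uparrow s$, and note that $ks/(4a)=\eta/2$.
\end{proof}

Lemmas~\ref{lem:mean} and~\ref{lem:rank}, together with \eqref{eq:eta}, prove the theorem.

\section{Proof of Theorem~\ref{thm:bound}}

We start with a geometric lemma. Call $Q\subseteq\R^n_{++}$ a \df{corner} if it is nonempty, bounded, open and convex, and contains every $y\in\R^n_{++}$ that lies coordinatewise below one of its points. Write $|Q|$ for its volume, and $d_Q(y)$ for the least number of coordinates in which $y$ differs from a point of $Q$.

\begin{lemma}\label{lem:knothe}
For any corners $P$ and $Q$ there are measurable functions $\lambda_1,\ldots,\lambda_n:Q\to(0,\infty)$ such that
\begin{enumerate}
\item[(i)] $\prod_i\lambda_i=|P|/|Q|$;
\item[(ii)] $|(1-t)Q+tP|\geq\int_Q\prod_i(1-t+t\lambda_i)$ for $0<t<1$;
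\item[(iii)] $|P\cap Q|\geq\int_Q\prod_i\min\{1,\lambda_i\}$;
\item[(iv)] $\int_Pd_Q\leq\frac{|P|}{|Q|}\int_Q\sum_i(\lambda_i-1)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a uniform point of a corner, the density of the first $i$ coordinates is log-concave. It is therefore positive and continuous on the projection of the corner, an open set. The conditional density of coordinate $i$, given the earlier ones, is then positive and continuous on an interval with left endpoint $0$, and vanishes elsewhere.

Define the Knothe map $T:Q\to P$ recursively. Let $T_i(x_1,\ldots,x_{i-1},\cdot)$ be the increasing bijection that carries the conditional distribution of coordinate $i$ in $Q$, given $x_1,\ldots,x_{i-1}$, to its conditional distribution in $P$, given $T_1,\ldots,T_{i-1}$. Then $T$ carries the uniform distribution on $Q$ to that on $P$, and $T_i\to0$ as $x_i\downarrow0$. Moreover $T_i$ is continuously differentiable in $x_i$, and $\lambda_i=\partial_iT_i$ is the ratio of the two conditional densities. Multiplying these ratios gives (i).

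Let $S:Q\to\R^n$ be a Borel map such that $S_i$ depends only on $x_1,\ldots,x_i$, and is strictly increasing and locally Lipschitz in $x_i$. Changing variables in $x_n$, then in $x_{n-1}$, and so on, gives
\[
\int_Qf(S(x))\prod_i\partial_iS_i(x)\,dx\leq\int_{\R^n}f
\]
for every Borel $f\geq0$. The map $S=(1-t)x+tT$ takes values in $(1-t)Q+tP$, which proves (ii). The map with $S_i=\min\{x_i,T_i\}$ takes values in $P\cap Q$, because both sets are corners. It has $\partial_iS_i\in\{1,\lambda_i\}$ almost everywhere, which proves (iii).

For (iv), note that $d_Q$ is integer valued and changes by at most one when one coordinate changes. It is also nondecreasing on $\R^n_{++}$. Indeed, if $y'\leq y$ and $q\in Q$ agrees with $y$ outside a set $W$ of coordinates, then $q$ stays in $Q$ when its coordinates outside $W$ are lowered to those of $y'$.

Let $x$ be uniform on $Q$, and put $Y^i=(T_1,\ldots,T_i,x_{i+1},\ldots,x_n)$. Condition on all the coordinates of $x$ other than $x_i$. Then $x_i$ is uniform on an interval $(0,h)$. The vectors $Y^{i-1}$ and $Y^i$ have $i$th coordinates $x_i$ and $T_i$, and their other coordinates are equal and fixed. As a function of coordinate $i$, the distance $d_Q$ is either constant or has a single upward jump of size one, at a point $c$. So $d_Q(Y^i)-d_Q(Y^{i-1})$ is at most one, and is positive only if $x_i\leq c\leq T_i$. Since $T_i\to0$ as $x_i\downarrow0$,
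\[
T_i-x_i\leq\varepsilon:=\int_0^h(\lambda_i-1)_+\,dx_i.
\]
A positive difference thus requires $x_i\in[c-\varepsilon,c]$, which has conditional probability at most $\varepsilon/h$. Removing the conditioning,
\[
\E d_Q(Y^i)-\E d_Q(Y^{i-1})\leq\E(\lambda_i-1)_+.
\]
Sum over $i$. Since $d_Q(Y^0)=0$ and $Y^n$ is uniform on $P$, we obtain (iv).
\end{proof}

Let $\Omega$ be the box of prices, and let $D$ and $G$ be as in the theorem. We may assume that $G\subseteq\Omega$. The first step is to enclose the consumer's choices in polyhedra.

\begin{lemma}\label{lem:cells}
There are a set $\mathcal A$ of bundles, numbers $r(A,B)=-r(B,A)$, and nonempty open convex sets $P_A\subseteq\Omega$, for $A,B\in\mathcal A$, with these properties.
\begin{enumerate}
\item[(i)] $\ip{p,A-B}<r(A,B)$ for $p\in P_A$ and $B\in\mathcal A\setminus\{A\}$. In particular, the $P_A$ are disjoint.
\item[(ii)] A point stays in $P_A$ when, within $\Omega$, prices of items in $A$ fall and the other prices rise.
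\item[(iii)] Almost every $p\in G$ lies in some $P_A$ and has $D(p)=\{A\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_A=\{p\in G:A\in D(p)\}$, and consider only bundles for which this set is nonempty. The law of demand says that
\[
\sup_{p\in G_A}\ip{p,A-B}\leq\inf_{q\in G_B}\ip{q,A-B}.
\]
Let $r(A,B)$ be the average of the two sides, so that $r(B,A)=-r(A,B)$. Let $P_A$ be the set of $p\in\Omega$ with $\ip{p,A-B}<r(A,B)$ for all $B\neq A$, and let $\mathcal A=\{A:P_A\neq\varnothing\}$. Then (i) and (ii) hold. Outside the finitely many hyperplanes $\ip{p,A-B}=r(A,B)$, $A\neq B$, each $G_A$ is contained in $P_A$. Together with disjointness this gives (iii).
\end{proof}

Let $m=\sum_A\Prob(P_A)$, so that $1-\delta\leq m\leq1$. The next lemma is the result of \citet{aha} on prescribed volumes. We include its short proof.

\begin{lemma}\label{lem:shares}
There is a valuation $v$ for which the sets $Q_A=\{p\in\Omega:D_v(p)=\{A\}\}$ satisfy $\Prob(Q_A)=\Prob(P_A)/m$ for all $A\in\mathcal A$.
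\end{lemma}

\begin{proof}
Let $\nu_A=\Prob(P_A)/m>0$, and consider the function
\[
\Phi(v)=\E\max_{A\in\mathcal A}\big(v(A)-\ip{p,A}\big)-\sum_{A\in\mathcal A}\nu_Av(A)
\]
on $\R^{\mathcal A}$. It is unchanged when a constant is added to $v$. When $\max v=0$, it is at least $\sum_A\nu_A|v(A)|$ minus a constant. So it has a minimizer. Ties have probability zero, so $\Phi$ is differentiable, and the first order conditions say that $A$ is the maximizer with probability $\nu_A$. Give the bundles outside $\mathcal A$ values so low that they are never optimal on $\Omega$.
\end{proof}

We show that this $v$ satisfies the theorem. For a given $A\in\mathcal A$, measure price $i$ upward from the bottom of its interval if $i\in A$, and downward from the top otherwise. In these coordinates $P_A$ and $Q_A$ are corners. The change of coordinates respects volumes, convex combinations, and the number of coordinates in which two points differ. So Lemma~\ref{lem:knothe} provides functions $\lambda_i$ on each $Q_A$. The sets $Q_A$ partition $\Omega$ up to a null set. We may thus regard the $\lambda_i$ as random variables on $\Omega$, with $\prod_i\lambda_i=m$.

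\begin{lemma}\label{lem:key}
$\E\sum_i(\lambda_i-1)_+\leq\sqrt{\tfrac n2\log(1/m)}$.
\end{lemma}

\begin{proof}
Fix $0<t<1$, and let $M_A=(1-t)Q_A+tP_A\subseteq\Omega$. For distinct $A,B\in\mathcal A$, every $p\in M_A$ satisfies
\[
\ip{p,A-B}<(1-t)\big(v(A)-v(B)\big)+t\,r(A,B).
\]
Both sides change sign when $A$ and $B$ are exchanged. Hence the sets $M_A$ are disjoint. By Lemma~\ref{lem:knothe}(ii),
\[
1\geq\E\prod_i(1-t+t\lambda_i)\geq(1-t)^n+t(1-t)^{n-1}\,\E\sum_i\lambda_i.
\]
Subtract $(1-t)^n$, divide by $t$, and let $t\downarrow0$. We obtain $\E\sum_i\lambda_i\leq n$.

Let $Z=\lambda_I$, where $I$ is uniform on $X$ and independent of prices. Then $\E Z\leq1$ and $\E\log Z=(\log m)/n$. The variable $Z'=Z/\E Z$ is a probability density, and $Z'\geq Z$. Pinsker's inequality states that $\E(Z'-1)_+\leq(-\frac12\E\log Z')^{1/2}$. Therefore
\[
\E(Z-1)_+\leq\Big(-\tfrac12\E\log Z\Big)^{1/2}=\Big(\frac{\log(1/m)}{2n}\Big)^{1/2}.
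\]
Multiplying by $n$ proves the lemma.
\end{proof}

We can now finish the proof. For almost every $p\in G\cap P_A$ we have $D(p)=\{A\}$, and so $e_v(p)\leq d_{Q_A}(p)$. By Lemmas~\ref{lem:knothe}(iv) and~\ref{lem:key},
\[
(1-\delta)\,\E[e_v\mid G]\leq m\sqrt{\tfrac n2\log(1/m)}.
\]
The right side is decreasing in $m$ on $[e^{-1/2},1]$, and $m\geq1-\delta\geq2/3>e^{-1/2}$. Replacing $m$ by $1-\delta$ gives (a).

For (b), let $R=\bigcup_A(P_A\cap Q_A)$ and $\kappa=\sqrt{nL/2}$. We have
\[
\prod_i\min\{1,\lambda_i\}=m\exp\Big(-\sum_i(\log\lambda_i)_+\Big)\geq m\exp\Big(-\sum_i(\lambda_i-1)_+\Big).
\]
Lemma~\ref{lem:knothe}(iii), Jensen's inequality and Lemma~\ref{lem:key} then give $\Prob(R)\geq me^{-\kappa}$. The part of $\bigcup_AP_A$ outside $G$ has probability $m-(1-\delta)$. Hence
\[
\Prob(R\cap G)\geq1-\delta-m(1-e^{-\kappa})\geq e^{-\kappa}-\delta.
\]
Since $v$ fits almost everywhere on $R\cap G$, (b) follows.\qed

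\begin{remark}\label{rmk:densities}
Suppose instead that prices are independent, with positive densities $f_i$ on the sides of the box, and that each $f_i^{1/\alpha}$ is concave, where $\alpha>0$. Then part (b) holds with $(1+\alpha)n$ in place of $n$.

To see this, define $T$ from the distribution of prices conditional on $Q_A$ and on $P_A$, and let $\gamma_i=(f_i(T_i)/f_i(x_i))^{1/\alpha}$. Identity (i) of Lemma~\ref{lem:knothe} becomes $\prod_i\lambda_i\gamma_i^\alpha=m$. Inequalities (ii) and (iii) hold for the price distribution in place of volume, with the additional factors $(1-t+t\gamma_i)^\alpha$ and $\min\{1,\gamma_i\}^\alpha$ in the products. Disjointness of the $M_A$ and Jensen's inequality give
\[
\E\sum_i\big[\log(1-t+t\lambda_i)+\alpha\log(1-t+t\gamma_i)\big]\leq0.
\]
Divide by $t$ and let $t\downarrow0$. By monotone convergence, $\E\sum_i(\lambda_i+\alpha\gamma_i)\leq(1+\alpha)n$. The rest of the proof is unchanged, with $Z$ drawn from the numbers $\lambda_i$ and $\gamma_i$ with weights proportional to $1$ and $\alpha$.
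\end{remark}

\subsection{Proof of Corollary~\ref{cor:threshold}}

Part (a) follows from Theorems~\ref{thm:example}(c) and~\ref{thm:bound}(b), since $L\sim\delta$. Part (b) follows from Theorems~\ref{thm:example}(b) and~\ref{thm:bound}(a), since $\Prob(e_v\neq0\mid G)\leq\E[e_v\mid G]$. The upper bound in (c) follows from Theorem~\ref{thm:example}(c).

For the lower bound, take $v$ from Theorem~\ref{thm:bound} and let $r=\lceil\sqrt{2nL}\,\rceil$. By Markov's inequality, $e_v\leq r$ on at least half of $G$. At almost every such $p$ we have $D(p)=\{A\}$, and there is a set $W$ of at most $r$ items such that $A$ is the unique best bundle at $p$ among those that agree with $A$ on $W$. Then the valuation
\[
B\mapsto v(B)-K\,|(A\triangle B)\cap W|
\]
fits at $p$, where $K=n+1+2\max|v|$. This valuation depends only on $W$ and $A\cap W$, for which there are at most $(2n+1)^r$ possibilities. So $\rho\geq\frac12(2n+1)^{-r}$.\qed

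\section{Proof of Theorem~\ref{thm:correlated}}

Let $n=2k$ and $\theta=\sqrt\delta$. Let $N$ be the least multiple of $4$ with $N\geq1000/\theta$, and let $\ell$ be the largest integer with $N^\ell\leq2^k$. We shall prove the bound
\begin{equation}\label{eq:target}
\Prob(e_v=0\mid G)\leq2\big(1-\sqrt\theta/28\big)^\ell.
\end{equation}
It implies the theorem, because $\ell\geq k\log2/\log N-1$ and $\log N=O(\log(1/\delta))$. If $\ell=0$, any rationalizable demand will do. So suppose that $\ell\geq1$.

Think of the items as lots of two commodities, each sold in lots of sizes $1,2,\ldots,2^{k-1}$. Bundles correspond one to one to quantities $z\in\{0,\ldots,2^k-1\}^2$. Given unit prices $\pi\in\R^2_{++}$, price each lot in proportion to its size, so that $z$ costs $\ip{\pi,z}$. This embeds the unit prices in $\R^X_{++}$ by a similarity.

Let $J(x,y)=(-y,x)$ and $\Lambda=I+\theta J$. For $z\in\Z^2$ let $C_z=\Lambda z+(0,1)^2$. If $w\in C_z$, $w'\in C_{z'}$ and $d=z-z'\neq0$, then
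\begin{equation}\label{eq:mono}
\ip{w-w',d}>\|d\|^2-|d_1|-|d_2|\geq0.
\end{equation}
In particular the cells $C_z$ are disjoint.

Let $M=N^\ell-4$, and let $W$ be the square $\Lambda[2,M+2]^2$. It has area $(1+\delta)M^2$. It consists of $M^2$ fundamental domains of the lattice $\Lambda\Z^2$, so the cells cover a part of it of area $M^2$. Since $\Lambda^{-1}$ does not increase lengths, any cell that meets $W$ has $z\in\{0,\ldots,N^\ell-1\}^2$.

Choose $\bar\pi$ with $\bar\pi-W\subseteq\R^2_{++}$, and let the unit prices be $\pi=\bar\pi-w$, with $w$ uniform on $W$. Let $G$ be the set of these prices for which $w$ lies in a cell. Let $z$ be demanded when $w\in C_z\cap W$, and let the empty bundle be demanded outside $G$. Then $\Prob(G)=1/(1+\delta)\geq1-\delta$, and \eqref{eq:mono} gives the law of demand on $G$.

Fix $v$, and let $Z$ be the set of $z$ such that $v$ fits at the prices given by some $w\in C_z\cap W$. Then $\Prob(e_v=0\mid G)\leq|Z|/M^2\leq2|Z|/N^{2\ell}$.

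\begin{lemma}\label{lem:area}
Let $z_1,\ldots,z_q\in Z$, with indices taken mod $q$, and let $\mathfrak a=\frac12\sum_j\det(z_j,z_{j+1})$ be the signed area of this polygon. Then $\theta\mathfrak a\leq\frac34\sum_j\|z_j-z_{j+1}\|^2$.
\end{lemma}

\begin{proof}
Choose $w_j=z_j+\theta Jz_j+u_j$, with $u_j\in(0,1)^2$, at which $v$ fits. Let $d_j=z_j-z_{j+1}$. At the corresponding prices $z_j$ is at least as good as $z_{j+1}$. Adding these inequalities gives $\sum_j\ip{w_j,d_j}\geq0$. Now $\sum_j\ip{z_j,d_j}=\frac12\sum_j\|d_j\|^2$ and $\sum_j\ip{Jz_j,d_j}=-2\mathfrak a$. Also $\ip{u_j,d_j}\leq\|d_j\|^2$, because $d_j$ has integer coordinates. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:porous}
Divide a square array of $Nh\times Nh$ lattice points into $N^2$ blocks of size $h\times h$. At least $\sqrt\theta N^2/28$ of the blocks contain no point of $Z$.
\end{lemma}

\begin{proof}
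The blocks form concentric square rings. Consider one of the outer $N/4$ rings. It has between $2N$ and $4N$ blocks, whose centers are spaced $h$ apart on the boundary of a square of side at least $Nh/2$. Suppose that $m$ of its blocks miss $Z$. It suffices to show that $m\geq\sqrt\theta N/7$. This is clear if all of them do.

Otherwise choose a point $z_j\in Z$ in each block of the ring that meets $Z$, in counterclockwise order. Let $c_j$ be the center of that block, and let $g_j\geq1$ be the number of steps along the ring to the next such block. Then $\sum_jg_j\leq4N$ and $\sum_j(g_j-1)=m$, so
\[
\sum_jg_j^2\leq\Gamma:=m^2+8N.
\]
The vectors $\varepsilon_j=z_j-c_j$ have length at most $h$. Hence $\|z_j-z_{j+1}\|\leq3g_jh$, and $\sum_j\|z_j-z_{j+1}\|^2\leq9h^2\Gamma$.

Replacing a path of length $g_jh$ by its chord changes a signed area by at most $g_j^2h^2/2$. So the polygon of the $c_j$ has signed area at least $h^2(N^2/4-\Gamma/2)$. Moving each $c_j$ to $z_j$ changes this area by
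\[
\tfrac12\sum_j\big[\det(\varepsilon_j,c_{j+1}-c_{j-1})+\det(\varepsilon_j,\varepsilon_{j+1})\big],
\]
which is at most $6Nh^2\leq h^2\Gamma$ in absolute value. Lemma~\ref{lem:area} now gives
\[
\theta\Big(\frac{N^2}4-\frac{3\Gamma}2\Big)\leq\frac{27\Gamma}4,
\]
and so $\Gamma\geq\theta N^2/33$. Since $8N\leq\theta N^2/125$, we conclude that $m^2\geq\theta N^2/49$.
\end{proof}

Apply Lemma~\ref{lem:porous} to $\{0,\ldots,N^\ell-1\}^2$, then to each block that meets $Z$, and so on for $\ell$ levels. This gives $|Z|\leq N^{2\ell}(1-\sqrt\theta/28)^\ell$, which proves \eqref{eq:target}.\qed

\begin{thebibliography}{99}

\bibitem[Allen and Rehbeck(2020)]{ar}
\textsc{Allen, R. and J.~Rehbeck} (2020): ``Counterfactual and welfare analysis with an approximate model,'' arXiv:2009.03379.

\bibitem[Alon(1998)]{alon}
\textsc{Alon, N.} (1998): ``On the capacity of digraphs,'' \emph{European Journal of Combinatorics}, 19, 1--5.

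\bibitem[Ashlagi et~al.(2010)]{ashlagi}
\textsc{Ashlagi, I., M.~Braverman, A.~Hassidim, and D.~Monderer} (2010): ``Monotonicity and implementability,'' \emph{Econometrica}, 78, 1749--1772.

\bibitem[Aurenhammer et~al.(1998)]{aha}
\textsc{Aurenhammer, F., F.~Hoffmann, and B.~Aronov} (1998): ``Minkowski-type theorems and least-squares clustering,'' \emph{Algorithmica}, 20, 61--76.

\bibitem[Calderbank et~al.(1993)]{calderbank}
\textsc{Calderbank, A.~R., P.~Frankl, R.~L. Graham, W.-C.~W. Li, and L.~A. Shepp} (1993): ``The Sperner capacity of linear and nonlinear codes for the cyclic triangle,'' \emph{Journal of Algebraic Combinatorics}, 2, 31--48.

\bibitem[Chambers and Echenique(2018)]{ce}
\textsc{Chambers, C.~P. and F.~Echenique} (2018): ``A characterization of combinatorial demand,'' \emph{Mathematics of Operations Research}, 43, 222--227.

\bibitem[Eldan and Klartag(2011)]{ek}
\textsc{Eldan, R. and B.~Klartag} (2011): ``Dimensionality and the stability of the Brunn--Minkowski inequality,'' arXiv:1110.6584.

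\bibitem[Haemers(1979)]{haemers}
\textsc{Haemers, W.} (1979): ``On some problems of Lov\'asz concerning the Shannon capacity of a graph,'' \emph{IEEE Transactions on Information Theory}, 25, 231--232.

\bibitem[Halikias et~al.(2019)]{hks}
\textsc{Halikias, D., B.~Klartag, and B.~A. Slomka} (2019): ``Discrete variants of Brunn--Minkowski type inequalities,'' arXiv:1911.04392.

\bibitem[Houtman and Maks(1985)]{hm}
\textsc{Houtman, M. and J.~Maks} (1985): ``Determining all maximal data subsets consistent with revealed preference,'' \emph{Kwantitatieve Methoden}, 19, 89--104.

\bibitem[Knothe(1957)]{knothe}
\textsc{Knothe, H.} (1957): ``Contributions to the theory of convex bodies,'' \emph{Michigan Mathematical Journal}, 4, 39--52.

\bibitem[Kushnir and Lokutsievskiy(2021)]{kl}
\textsc{Kushnir, A.~I. and L.~V. Lokutsievskiy} (2021): ``When is a monotone function cyclically monotone?'' \emph{Theoretical Economics}, 16, 853--879.

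\bibitem[Marton(1986)]{marton}
\textsc{Marton, K.} (1986): ``A simple proof of the blowing-up lemma,'' \emph{IEEE Transactions on Information Theory}, 32, 445--446.

\bibitem[Milionis and Pires(2026)]{mp}
\textsc{Milionis, J. and W.~Pires} (2026): ``On testing the incentive compatibility of single-parameter allocation mechanisms,'' arXiv:2609.17406.

\bibitem[Rochet(1987)]{rochet}
\textsc{Rochet, J.-C.} (1987): ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{Journal of Mathematical Economics}, 16, 191--200.

\bibitem[Saks and Yu(2005)]{saks}
\textsc{Saks, M. and L.~Yu} (2005): ``Weak monotonicity suffices for truthfulness on convex domains,'' in \emph{Proceedings of the 6th ACM Conference on Electronic Commerce}, 286--293.

\end{thebibliography}
\end{document}
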